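\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\sw}{\mathsf w}
\newcommand{\sv}{\mathsf s}

\begin{document}

\begin{abstract}
We study the finite Markov decision processes (MDPs) obtained by gridding a network of $N$ discrete-time stochastic control subsystems, which need not be stabilizable. The $M$-step dissipativity theorem of Lavaei, Soudjani and Zamani certifies accuracy $\varepsilon$ for $T$ steps with confidence $1-p$ when the grid width $\delta$ is of order $\varepsilon\sqrt{p/(NT)}$. It applies an input, and compares the states, only once every $M$ steps.
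We keep its matrix inequality, and assume Lipschitz dynamics, independent noises, and storage functions of quadratic growth that dissipate \emph{pathwise}. This covers the linear and finite-slope classes constructed by those authors. We remove both restrictions on time. If, in addition, the Jacobians and the square roots of the transition densities are H\"older continuous of order $\alpha\le1$, and internal inputs are rounded at random, then with probability $1-p$ every subsystem stays within
$O(\delta\sqrt{\log(2NT/p)}+\sqrt N\,\delta^{1+\alpha})$
of its abstraction, as long as the abstract network remains in the gridded region. For $\alpha=1$, the width needed for a given accuracy of each subsystem thus improves from $N^{-1/2}$ to $N^{-1/4}$. The dependence on $N$ is only logarithmic on graphs of polynomial growth, and for linear networks with nondegenerate Gaussian noise on any graph. Star networks show that the exponent $1/(2+2\alpha)$ is optimal for abstractions obtained by rounding. A further example shows that dissipativity in the mean alone allows no exponent below $1/2$.
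\end{abstract}

\title[Sharp Error Bounds for Compositional Abstractions]{Compositional Abstraction of Pathwise Dissipative Stochastic Networks: Sharp Bounds on the Error of Each Subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} Replacing a stochastic control system by a finite Markov decision process (MDP) turns controller synthesis into a finite problem. For a network, one grids the subsystems separately and interconnects the local MDPs. This pays off only if the local grids can stay coarse as the network grows.

Dissipativity conditions often hold uniformly in the number $N$ of subsystems, but the error bounds derived from them do not. These bounds add up the squared rounding errors of the whole network and allow the total to fall on a single subsystem. A typical specification, however, constrains each subsystem individually. We determine how fine the grid has to be, in terms of $N$, for all subsystems to be accurate at once.

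{\bf Related Literature.} Grid-based approximations of stochastic control systems are used for safety analysis in \cite{APLS08}, and are factored as dynamic Bayesian networks in \cite{SAM17}. Finite MDPs are composed through dissipativity in \cite{LSZ18}, by means of a matrix inequality familiar from stability analysis \cite{AMP16}. Lavaei, Soudjani and Zamani \cite{LSZ19a} extend this to unstabilizable subsystems with storage functions that decay only after $M$ steps, an idea from stability theory \cite{GL15}. Their compositionality theorem \cite[Theorem 4.5]{LSZ19a}, with its closeness guarantee \cite[Theorem 3.2]{LSZ19a}, is the result that we improve.

The small-gain approach of \cite{LSZ20} works in the maximum norm. Its constants involve gains in that norm, which can be of order $\sqrt N$ under our hypotheses (cf.\ Subsection~\ref{sec:star}). Approximate probabilistic relations \cite{HSA17,vHH22} gain flexibility from the choice of a coupling. Their composition in \cite[Theorem 4.3]{LSZ19b} requires the worst-case errors of the neighbors to be admissible as internal inputs, and accumulates the local errors and failure probabilities.

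Several ideas used below come from other fields. Dithering, the exponentially small bias of rounded Gaussian variables, and Sheppard's correction are classical \cite{GS93,WK08}. Martingale bounds for randomized rounding in \emph{linear} networks are standard in load balancing \cite{BCF15,SS12}, and Theorem~\ref{thm:linear} is an adaptation of that argument. Euclidean contraction is combined with a finite speed of propagation in \cite{CCNW24} to bound the coordinatewise bias of the Langevin algorithm (see also \cite{LZ25}); our Lemma~\ref{lem:gain} is of the same kind. We also use the convex concentration inequality of Talagrand, with the entropy proof of Ledoux \cite{Led97,BLM13}.

{\bf Our Contributions.} We consider Lipschitz networks with independent noises whose storage functions have quadratic growth and dissipate for every value of the noise. Our main result, Theorem~\ref{thm:main}, uses the matrix inequality of \cite{LSZ19a}. It allows inputs at all times, compares the states at all times, and grids the original subsystems rather than their $M$-sampled versions, whose interconnection can be denser. Under a regularity assumption of order $\alpha\in(0,1]$ on the dynamics and the noise (Assumption~\ref{as:reg}), it reduces the error term of order $N\delta^2$ in the simulation function to $N\delta^{2+2\alpha}$, once a centered fluctuation of variance $O(\delta^2)$ in every direction is split off.

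The table lists grid widths that keep every subsystem within $\varepsilon$ of its abstraction for $T$ steps with probability $1-p$. We omit constants that depend on the structural data of Subsection~\ref{sec:main} (and on the noise level in the last row), and write $\Lambda=\log(2NT/p)$.
\begin{center}
\begin{tabular}{ll}
\toprule
Setting & Sufficient width\\
\midrule
Bound of \cite{LSZ19a} for the classes of Section~\ref{sec:construction} & $\varepsilon\sqrt{p/(NT)}$\\
No regularity & $\varepsilon/\sqrt N$\\
Regularity $\alpha$, any graph & $\min\{\varepsilon/\sqrt\Lambda,\ (\varepsilon/\sqrt N)^{1/(1+\alpha)}\}$\\
Regularity $\alpha$, graph of fixed polynomial growth & $\min\{\varepsilon/\sqrt\Lambda,\ \varepsilon^{1/(1+\alpha)}\}$\\
Linear, nondegenerate Gaussian noise, any graph & $\min\{\varepsilon,1\}/\sqrt\Lambda$\\
\bottomrule
\end{tabular}
\end{center}
The second row is elementary. The third is the main contribution, and Theorem~\ref{thm:lower} shows that its exponent of $N$ is optimal for every $\alpha$, even with nonuniform partitions.

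The difficulty is that, in a nonlinear network, the effect of a rounding error depends on later states and inputs, and these depend on that error. The martingale argument therefore fails. We condition instead on the \emph{entire abstract trajectory}. This fixes all inputs and a linearization of the dynamics, while the rounding errors remain independent, like the observations of a hidden Markov model. The conditioning biases them, and we show that the bias is of order $\delta^{1+\alpha}$.

Our hypotheses are narrower than those of \cite[Theorem 4.5]{LSZ19a} in its abstract form, which asks for dissipation only in expectation. Proposition~\ref{prop:mean} shows that the exponent $1/2$ cannot be lowered in that generality. Also, the gain in $N$ concerns the error of each subsystem. It does not concern the Euclidean norm of the whole error, since a typical point is at distance of order $\sqrt N\delta$ from the product grid.

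{\bf Recent Works.} Bounds of order $\sqrt{\log(1/p)}$ on the Euclidean distance between noisy and nominal trajectories of Lipschitz systems are proved in \cite{LJC24}; they grow with the dimension. The compositional bisimulations of \cite{SBS26} give moment guarantees relative to noise-free symbolic models, so their error includes the effect of the noise. The factored interval MDPs of \cite{NMSA26} compress the transition probabilities but keep a joint state space. We are not aware of an earlier result that improves on the width $N^{-1/2}$ for nonlinear networks under Euclidean dissipativity conditions, or of a matching lower bound.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation}
We write $\N=\{0,1,\dots\}$ and $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb I$ for an identity matrix. For a stacked vector $x=[x_1;\dots;x_N]$ and $S\subseteq[N]$, the vector $x_S$ consists of the blocks indexed by $S$. All maps are Borel measurable.

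\subsection{Discrete-Time Stochastic Control Systems}
The network $\Sigma$ consists of the subsystems
\begin{equation}\label{eq:sys}
\Sigma_i:\quad x_i(k+1)=f_i\big([x_i(k);\nu_i(k);\sw_i(k)],\varsigma_i(k)\big),\qquad i\in[N],
\end{equation}
coupled by $\sw(k)=Gx(k)$. The state $x_i$, the external input $\nu_i$ and the internal input $\sw_i$ range over Euclidean spaces, and $z_i=[x_i;\nu_i;\sw_i]$ has dimension at most $d$. The initial state is deterministic. We abbreviate the coupled dynamics by $x(k+1)=f(x(k),\nu(k),\varsigma(k))$.

The first assumption is in force throughout. The second is used only where stated.

\begin{assumption}\label{as:lip}
The noises $\varsigma_i(k)$ are independent over all pairs $(i,k)$, and their laws do not depend on $k$. There is $L_0>0$ such that $f_i(\cdot,\sv)$ is $L_0$-Lipschitz for every $i$ and every noise value $\sv$.
\end{assumption}

\begin{assumption}\label{as:reg}
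There are $\alpha\in(0,1]$ and $L_1,L_2\ge0$ such that the following hold for all $i$ and all values of the arguments.
\begin{itemize}
\item[(a)] The map $f_i(\cdot,\sv)$ is differentiable, and its Jacobian satisfies
\begin{align*}
\|\partial f_i(z,\sv)-\partial f_i(z',\sv)\|&\le L_1\|z-z'\|^\alpha,\\
\|\partial f_i(z,\sv)-\partial f_i(z,\sv')\|&\le L_1\|f_i(z,\sv)-f_i(z,\sv')\|^\alpha.
\end{align*}
\item[(b)] The vector $f_i(z,\varsigma_i(0))$ has a density whose square root $r_i(\cdot|z)$ satisfies
\begin{align*}
\|r_i(\cdot+y|z)-r_i(\cdot|z)\|_{L^2}&\le L_2\|y\|^\alpha,\\
\|r_i(\cdot|z)-r_i(\cdot|z')\|_{L^2}&\le L_2\|z-z'\|^\alpha.
\end{align*}
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:reg}
For additive noise, the second inequality in (a) is automatic, and (b) concerns only translates of the noise density. For Gaussian noise with covariance at least $\sigma^2\mathbb I$,
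\[
\|r_i(\cdot+y|z)-r_i(\cdot|z)\|_{L^2}^2\le2-2e^{-\|y\|^2/(8\sigma^2)}\le\|y\|^2/(4\sigma^2).
\]
Hence (b) holds with $\alpha=1$, and by boundedness with every smaller $\alpha$. Additive noise that is uniform on a box satisfies (b) with $\alpha=1/2$.
\end{remark}

Draw an edge from $j$ to $i$ if the block $G_{ij}$ is nonzero. For $S\subseteq[N]$, let $S[m]$ be the set of subsystems from which $S$ can be reached along at most $m$ edges, so that $S[0]=S$.

\subsection{Markov Decision Processes}
Fix a step $h>0$ and put $\delta=h\sqrt d$. Let $\Pi$ act on each coordinate by $y\mapsto h\lfloor y/h+1/2\rfloor$. The abstraction of $\Sigma_i$ is the MDP
\begin{equation}\label{eq:abs}
\widehat\Sigma_i:\quad\hat x_i(k+1)=\Pi\Big(f_i\big([\hat x_i(k);\hat\nu_i(k);\hat\sw_i(k)],\varsigma_i(k)\big)\Big),
\end{equation}
where $\hat\nu_i$ lies in a finite set $\hat U_i$ and $\hat\sw_i$ is a lattice point. This is \cite[Algorithm 1]{LSZ19a} with cubic cells, applied to $\Sigma_i$ itself. We allow any deterministic initial state $\hat x_i(0)$, at the cost of one extra state.

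\begin{remark}\label{rem:finite}
To make the MDP finite, keep the lattice points of a bounded region and merge the others into an absorbing state. The finite and the lattice networks coincide until some subsystem is absorbed. We work on the lattice, and our probability bounds then hold for the finite MDPs at all times before absorption.
\end{remark}

\section{Pathwise Finite-Step Storage and Simulation Functions}

Fix an integer $M\ge1$, a constant $\kappa\in(0,1)$, and an $M$-periodic sequence of gains $K(k)=\mathsf{diag}(K_1(k),\dots,K_N(k))$. Put $\underline k=M\lfloor k/M\rfloor$. Abstract inputs are refined by the interface function
\begin{equation}\label{eq:interface}
\nu_i(k)=\hat\nu_i(k)+K_i(k)\big(x_i(\underline k)-\hat x_i(\underline k)\big).
\end{equation}
The linear interface of \cite{LSZ19a} is the case in which both $K(k)$ and $\hat\nu(k)$ vanish unless $k\equiv M-1\pmod M$.

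\begin{definition}
Two sequences $x(0),\dots,x(M)$ and $x'(0),\dots,x'(M)$ form a \emph{matched pair} if, for $0\le k<M$,
\begin{align*}
x(k+1)&=f\big(x(k),\nu'(k)+K(k)(x(0)-x'(0)),\sv(k)\big)+\zeta(k),\\
x'(k+1)&=f\big(x'(k),\nu'(k),\sv(k)\big)+\zeta(k),
\end{align*}
for some inputs $\nu'(k)$, noise values $\sv(k)$ and vectors $\zeta(k)$.
\end{definition}

If the noise is additive and takes all values, then $\zeta$ can be absorbed into it. As in \cite{LSZ19a}, the supply rates refer to an auxiliary coupling matrix $G_a$.

\begin{definition}
A function $V_i$ is a \emph{pathwise finite-step storage function} (pathwise FStF) for $\Sigma_i$ if
$\underline a_i\|x_i-x_i'\|^2\le V_i(x_i,x_i')\le\overline a_i\|x_i-x_i'\|^2$
for some $\underline a_i,\overline a_i>0$, and there is a symmetric matrix $\bar X_i$ such that every matched pair satisfies, with $y=x(0)-x'(0)$,
\begin{equation}\label{eq:storage}
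V_i(x_i(M),x_i'(M))\le\kappa V_i(x_i(0),x_i'(0))+
\begin{bmatrix}(G_ay)_i\\y_i\end{bmatrix}^T
\begin{bmatrix}\bar X_i^{11}&\bar X_i^{12}\\\bar X_i^{21}&\bar X_i^{22}\end{bmatrix}
\begin{bmatrix}(G_ay)_i\\y_i\end{bmatrix}.
\end{equation}
\end{definition}

\begin{definition}
A function $V$ is a \emph{pathwise finite-step simulation function} (pathwise FSF) for $\Sigma$ if
$\underline a\|x-x'\|^2\le V(x,x')\le\overline a\|x-x'\|^2$
for some $\underline a,\overline a>0$, and every matched pair satisfies
\begin{equation}\label{eq:fsf}
V(x(M),x'(M))\le\kappa V(x(0),x'(0)).
\end{equation}
\end{definition}

\section{Compositional Abstractions for Interconnected Systems}

\subsection{Abstract Interconnected Stochastic Control Systems}
The local MDPs are coupled through the original matrix $G$, with unbiased rounding.

\begin{definition}
The abstract network $\widehat\Sigma$ consists of the MDPs \eqref{eq:abs} and the constraints
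\begin{equation}\label{eq:dither}
\hat\sw_i(k)=\Pi\big((G\hat x(k))_i+\theta_i(k)\big),
\end{equation}
where all coordinates of the dithers $\theta_i(k)$ are uniform on $[-h/2,h/2)$ and independent of each other and of the noises. A \emph{policy} chooses $\hat\nu(k)$ as a function of $k$, of $\hat x(0),\dots,\hat x(k)$, and of a random seed that is independent of the noises and dithers.
\end{definition}

Given the past, $\hat\sw_i(k)$ is a random vertex of a fixed lattice cube containing $(G\hat x(k))_i$, and its mean is $(G\hat x(k))_i$. Policies may be centralized and have memory, but they do not observe the dithers. As in \cite{LSZ19a}, $\Sigma$ and $\widehat\Sigma$ are driven by the same noises. Their inputs are related by \eqref{eq:interface}, and we write $e(k)=x(k)-\hat x(k)$.

\subsection{Compositional Abstractions of Interconnected Systems}\label{sec:main}
The \emph{structural data} of a network with a pathwise FSF are $d$, $M$, $\kappa$, $\overline a/\underline a$, $L_0$, $L_1$, $L_2$, $\alpha$, and a number $g\ge(1+\|G\|^2+\max_k\|K(k)\|^2)^{1/2}$. Statements about growth in $N$ refer to families with common structural data. These data determine the constants
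\begin{gather*}
\lambda=\kappa^{1/(2M)},\quad L=\max\{1,L_0g\},\quad C_0=\sqrt{\overline a/\underline a}\,(L/\lambda)^{2M-2},\quad\gamma=\frac{C_0}{\sqrt{1-\lambda^2}},\\
c_0=(\sqrt2+L_0)L_2+2(L_0+1)L_1,\qquad c_1=\gamma(L_0+\tfrac12),\\
c_2=C_0\big(c_0+2L_1(2\sqrt d\,gc_1)^{1+\alpha}\big),\qquad
c_3=(2L_0+1)\Big(\gamma+\frac{C_0(1+2L_0g\gamma)}{1-\lambda}\Big).
\end{gather*}
The size and the topology of the network enter through
\[
\Gamma_S=\sum_{m\ge0}\lambda^m\sqrt{|S[m]|}\le\frac{\sqrt N}{1-\lambda},\qquad\Gamma=\max_{i\in[N]}\Gamma_{\{i\}}.
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:lip} hold, and let each $\Sigma_i$ have a pathwise FStF $V_i$. Suppose that, for some $\mu_1,\dots,\mu_N>0$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}G_a\\\mathbb I\end{bmatrix}^T
\begin{bmatrix}\mathsf{diag}(\mu_i\bar X_i^{11})&\mathsf{diag}(\mu_i\bar X_i^{12})\\\mathsf{diag}(\mu_i\bar X_i^{21})&\mathsf{diag}(\mu_i\bar X_i^{22})\end{bmatrix}
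\begin{bmatrix}G_a\\\mathbb I\end{bmatrix}\preceq0.
\end{equation}
Then $V=\sum_i\mu_iV_i$ is a pathwise FSF, with $\underline a=\min_i\mu_i\underline a_i$ and $\overline a=\max_i\mu_i\overline a_i$. Put $I_k=C_0\lambda^k\|e(0)\|$. The following hold for every $h>0$, every policy, every $k\in\N$ and every nonempty $S\subseteq[N]$.
\begin{itemize}
\item[(i)] For every outcome, $\|e_S(k)\|\le I_k+C_0(L_0+\frac12)\Gamma_S\delta$.
\item[(ii)] Under Assumption~\ref{as:reg}, there is a random vector $\ell(k)$ with mean zero and covariance at most $c_1^2\delta^2\mathbb I$ such that
\[
\EE\,V\big(x(k),\hat x(k)+\ell(k)\big)\le\overline a\Big(I_k+\frac{c_2}{1-\lambda}\sqrt N\,\delta^{1+\alpha}\Big)^2.
\]
\item[(iii)] Under Assumption~\ref{as:reg}, for every matrix $Q$ with $\|Q\|\le1$ and every $p\in(0,1)$, with probability at least $1-p$,
\begin{equation}\label{eq:main}
\|Qe_S(k)\|\le I_k+c_1\|Q\|_F\,\delta+c_2\Gamma_S\,\delta^{1+\alpha}+c_3\delta\sqrt{2\log(1/p)}.
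\end{equation}
\end{itemize}
Moreover, (i)--(iii) hold for every pathwise FSF, whether or not it is a weighted sum.
\end{theorem}

This theorem and the results of the next two sections are proved in the Appendix. Taking $S=\{i\}$ and $Q=\mathbb I$ in \eqref{eq:main}, and a union bound over $i\in[N]$ and $1\le k\le T$, gives the closeness guarantee.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:lip} and~\ref{as:reg} hold, let $\Sigma$ have a pathwise FSF, and let $\hat x(0)=x(0)$. For every policy, $T\ge1$ and $p\in(0,1)$, with probability at least $1-p$,
\begin{equation}\label{eq:cor}
\max_{k\le T}\max_{i\in[N]}\|e_i(k)\|\le\delta\Big(c_1\sqrt d+c_3\sqrt{2\log(NT/p)}\Big)+c_2\Gamma\delta^{1+\alpha}.
\end{equation}
\end{corollary}

\begin{remark}
If at most $C\beta^m$ subsystems lie within $m$ edges upstream of each subsystem, and $\beta<\lambda^{-2}$, then $\Gamma\le\sqrt C/(1-\lambda\sqrt\beta)$ for every $N$. This includes rings, lattices and all graphs of fixed polynomial growth. Other choices of $Q$ are also useful. For scalar subsystems on any graph, $S=[N]$ and $Q=N^{-1/2}[1,\dots,1]$ show that the network average has an error of order $\delta^{1+\alpha}+\delta\sqrt{\log(2T/p)/N}$ in the setting of Corollary~\ref{cor:main}.
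\end{remark}

\begin{remark}
The dither can be replaced by deterministic rounding of each internal input with error at most $\min\{\delta,\delta^{1+\alpha}\}$. Estimate \eqref{eq:bias2} below then holds trivially with $1$ in place of $L_2$, so it suffices to add $L_0$ to $c_0$. For $M=1$, the abstract network is then of the form used in \cite{LSZ19a}.
\end{remark}

\section{Construction of Finite Markov Decision Processes}\label{sec:construction}

We verify the hypotheses for the two classes that are treated by matrix inequalities in \cite{LSZ19a}. In both, $V_i(x_i,x_i')=(x_i-x_i')^TP_i(x_i-x_i')$ with $P_i\succ0$, and the noises are independent standard normal vectors.

\subsection{Systems with Slope Restrictions on the Nonlinearity}
Consider
\begin{equation}\label{eq:lure}
x_i(k+1)=A_ix_i(k)+E_i\varphi_i(F_ix_i(k))+B_i\nu_i(k)+D_i\sw_i(k)+R_i\varsigma_i(k),
\end{equation}
where the difference quotients of $\varphi_i:\R\to\R$ lie in $[0,\tilde b_i]$, with $0<\tilde b_i<\infty$. A nonzero lower slope can be moved into $A_i$.

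\begin{proposition}\label{prop:lure}
Let $M=1$, $G_a=G$ and $Z_i=[A_i+B_iK_i\ \ D_i\ \ E_i]$. If
\begin{equation}\label{eq:lurelmi}
Z_i^TP_iZ_i\preceq
\begin{bmatrix}\kappa P_i+\bar X_i^{22}&\bar X_i^{21}&-F_i^T\\\bar X_i^{12}&\bar X_i^{11}&0\\-F_i&0&2/\tilde b_i\end{bmatrix},
\end{equation}
then $V_i$ is a pathwise FStF.
\end{proposition}

Inequality \eqref{eq:lurelmi} follows from \cite[Assumption 2]{LSZ19a}, which has additional positive semidefinite blocks on the left; one takes for $\kappa$ the largest of the local rates. By Remark~\ref{rem:reg}, our Assumption~\ref{as:reg} holds if $R_iR_i^T\succeq\sigma^2\mathbb I\succ0$ and $\varphi_i'$ is $\alpha$-H\"older.

\subsection{Linear Systems}
Let $E_i=0$, let $M$ be arbitrary, and let $K(k)=0$ for $0\le k<M-1$ and $K_i(M-1)=K_i$. Decompose the $M$-step matrix as
\[
\big(\mathsf{diag}(A_i)+\mathsf{diag}(D_i)G\big)^M=\mathsf{diag}(\tilde A_i)+\mathsf{diag}(\tilde D_i)G_a.
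\]
The terms $\nu'$, $\sv$ and $\zeta$ cancel in the difference of a matched pair, so that
\[
x_i(M)-x_i'(M)=\tilde Z_i[y_i;(G_ay)_i],\qquad\tilde Z_i=[\tilde A_i+B_iK_i\ \ \tilde D_i].
\]
Hence $V_i$ is a pathwise FStF whenever
\[
\tilde Z_i^TP_i\tilde Z_i\preceq\begin{bmatrix}\kappa P_i+\bar X_i^{22}&\bar X_i^{21}\\\bar X_i^{12}&\bar X_i^{11}\end{bmatrix},
\]
which follows in the same way from \cite[Assumption 3]{LSZ19a}. For this class the power of $N$ can be removed.

\begin{theorem}\label{thm:linear}
Consider \eqref{eq:lure} with all $E_i=0$. Suppose that $\Sigma$ has a pathwise FSF, that every row of every $R_i$ has norm at least $\sigma>0$, and that $\hat x(0)=x(0)$. For every policy, $T\ge1$ and $p\in(0,1)$, with probability at least $1-p$,
\[
\max_{k\le T}\max_{i\in[N]}\|e_i(k)\|\le c_1\delta\sqrt{2d\log(2dNT/p)}+C_0\Gamma\delta\,e^{-2\pi^2\sigma^2/h^2}.
\]
If the rounding in \eqref{eq:abs} is also dithered, independently and as in \eqref{eq:dither}, then the bound holds for arbitrary $R_i$, with $2c_1$ in place of $c_1$ and without the last term.
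\end{theorem}

The last term is at most $C_0\delta/(1-\lambda)$ as soon as $h^2\log N\le4\pi^2\sigma^2$.

\section{Case Study}

The first example illustrates the scope of Theorem~\ref{thm:main}. The other two show its sharpness.

\subsection{Nonlinear Network with Unstabilizable Subsystems}
Let $N$ be even, let $\|W\|\le1$, and consider
\[
x(k+1)=Ax(k)+0.1\sin\big(Wx(k)+\nu(k)\big)+\varsigma(k).
\]
The noise is standard normal, the sine acts on each coordinate, and $A$ is block diagonal with blocks $1.1\left[\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right]$. Each coordinate is a subsystem, with internal input $[(Ax)_i-A_{ii}x_i;(Wx)_i]$. Since $|A_{ii}|=1.1$ and the control term is at most $0.1$, no subsystem is globally stabilizable in isolation.

Take $M=2$ and $K=0$. The difference of a matched pair is multiplied by $(A+A')(A+A'')$ for some matrices with $\|A'\|,\|A''\|\le0.1$. As $A^2=0$ and $\|A\|=2.2$, this product has norm at most $0.45$. Thus $\|x-x'\|^2$ is a pathwise FSF with $\kappa=1/4$. Assumption~\ref{as:reg} holds with $\alpha=1$. For every $W$ and every policy, Corollary~\ref{cor:main} therefore bounds the error of all subsystems by an absolute constant times $h\sqrt{\log(2NT/p)}+\sqrt Nh^2$.

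\subsection{Star Networks}\label{sec:star}
Let $n=N-1\ge1$. Consider scalar subsystems with standard normal noises and $x(0)=\hat x(0)=0$:
\begin{equation}\label{eq:star}
\begin{aligned}
x_i(k+1)&=f_*(x_i(k),\nu_i(k))+\varsigma_i(k),\qquad i\le n,\\
x_N(k+1)&=\sw_N(k)+\varsigma_N(k),\qquad\sw_N=\frac1{2\sqrt n}\sum_{i\le n}x_i.
\end{aligned}
\end{equation}
Let $f_*$ be $\frac12$-Lipschitz in the state. Take $M=1$, $K=0$, $\kappa=\frac12$, $G_a=G$, $\mu_i=1$ and $V_i=(x_i-x_i')^2$. Then \eqref{eq:storage} holds with supply $-y_i^2/4$ for the leaves and $(Gy)_N^2$ for the hub, and \eqref{eq:lmi} is the Cauchy--Schwarz inequality. Here $\|G\|=\frac12$, so each family below has structural data independent of $N$, while $\Gamma$ is of order $\sqrt N$.

\begin{theorem}\label{thm:lower}
Consider the network \eqref{eq:star}.
\begin{itemize}
\item[(a)] Let $\alpha\in[0,1]$ and $f_*(x,[\nu';\nu''])=\frac14\cos(\nu'')\,|\sin(x-\nu')|^{1+\alpha}$, so that Assumption~\ref{as:reg} holds if $\alpha>0$. In each leaf, replace $\Pi$ by any map whose range has at most $m$ residues modulo $\pi$, and let $\hat U_i$ contain $[\nu';0]$ and $[\nu';\pi]$ for each such residue $\nu'$. Allow any rounding maps in the hub. Then some policy gives
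\[
\PP\Big\{|e_N(3)|\ge\frac{\sqrt n}{32\,(2\pi m)^{1+\alpha}}\Big\}\ge\frac{1-e^{-n/8}}2.
\]
\item[(b)] Let $f_*(x)=\frac12(\cos x-1)$, with no inputs, and let $h\to0$ and $\sqrt n\,h^2\to\infty$. Under \emph{every} coupling of the laws of $\Sigma$ and $\widehat\Sigma$, the ratio $e_N(3)/(\sqrt n\,h^2)$ tends to $e^{-1/2}/96$ in probability.
\item[(c)] Let $f_*=0$, and fix $h\le1$ and $T\ge2$. There are random variables $Y_2,\dots,Y_T$ with $|e_N(k)-Y_k|\le3h/2$ that converge jointly in law, as $n\to\infty$, to independent centered normal variables of variance at least $h^2/512$.
\end{itemize}
\end{theorem}

Part (a) covers the lattice with $h=\pi/m$, so the term $\sqrt N\delta^{1+\alpha}$ is attained up to a constant. It also covers every partition into $m$ cells with arbitrary representative points. Accuracy $\varepsilon$ with high probability under all policies thus requires at least of order $(\sqrt N/\varepsilon)^{1/(1+\alpha)}$ cells in some leaf. The case $\alpha=0$ shows that Theorem~\ref{thm:main}(i) is sharp for Lipschitz dynamics. Part (b) shows that the width $N^{-1/4}$ is necessary even for an analytic network of the form \eqref{eq:lure}, and that no other coupling helps. Part (c) shows that the factor $\sqrt{\log(T/p)}$ is necessary.

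\subsection{Network that Dissipates Only in the Mean}
Let $0<\vartheta<1/4$, and consider $N$ uncoupled subsystems
\begin{equation}\label{eq:mean}
x_i(k+1)=a_i(k)x_i(k)+\varsigma_i(k),\qquad x_i(0)=\hat x_i(0)=0.
\end{equation}
The noise consists of a standard normal $\varsigma_i(k)$ and an independent factor $a_i(k)$, which equals $2$ with probability $\vartheta$ and $0$ otherwise.

\begin{proposition}\label{prop:mean}
Let $h\le1$. The abstractions \eqref{eq:abs} of \eqref{eq:mean} satisfy
\[
\EE\big[e_i(k+1)^2\,\big|\,x_i(k),\hat x_i(k)\big]\le4\vartheta\,e_i(k)^2+h^2/4.
\]
At time $k=1+\lfloor\log N/\log(1/\vartheta)\rfloor$, however,
\[
\PP\Big\{\max_i|e_i(k)|\ge\frac h{16}N^{\log2/\log(1/\vartheta)}\Big\}\ge1-e^{-1/4}.
\]
\end{proposition}

By the first inequality, the hypotheses of \cite[Theorem 4.5]{LSZ19a} hold with $V_i=e_i^2$ and zero supply rates, uniformly in $N$. The exponent in the second tends to $1/2$ as $\vartheta\to1/4$.

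\section{Discussion}

For pathwise dissipative networks with regularity $\alpha$, the grid width that makes every subsystem accurate scales as $N^{-1/(2+2\alpha)}$ in the worst case. The horizon and the confidence level cost only a square root of a logarithm. The $M$-step analysis is needed only for the certificate, so it restricts neither the policies nor the local MDPs.

Our constants are explicit but not optimized, and $C_0$ can be exponential in $M$. The lower bounds concern abstractions obtained by rounding the dynamics. We leave open whether other local transition kernels can do better on all such networks.

\section{Appendix}

\subsection{Technical Discussions}

In Lemmas~\ref{lem:gain}--\ref{lem:response}, a pathwise FSF is given. We condition on the seed of the policy, so that $\hat\nu(k)$ is a function of $\hat x(0),\dots,\hat x(k)$. All bounds are uniform in the seed.

{\bf Error Dynamics.} Put $\rho=(L_0+\frac12)\delta$ and
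\[
\bar z_i(k)=[\hat x_i(k);\hat\nu_i(k);(G\hat x(k))_i],\qquad
\eta_i(k+1)=f_i(\bar z_i(k),\varsigma_i(k))-\hat x_i(k+1).
\]
Rounding moves an internal input by at most $\delta$ and a state by at most $\delta/2$. Hence $\|\eta_i(k+1)\|\le\rho$. For a sequence $y$ of network states, let
\begin{align*}
(\cD y)_i(k)&=[y_i(k);K_i(k)y_i(\underline k);(Gy(k))_i],\\
\Phi_{ik}(v)&=f_i(\bar z_i(k)+v,\varsigma_i(k))-f_i(\bar z_i(k),\varsigma_i(k)).
\end{align*}
By the choice of $g$,
\begin{equation}\label{eq:D}
\|(\cD y)(k)\|\le g\max\{\|y(k)\|,\|y(\underline k)\|\}.
\end{equation}
For a fixed outcome and an arbitrary sequence $u$, let $y[u]$ be the solution of
\begin{equation}\label{eq:y}
y(0)=u(0),\qquad y_i(k+1)=\Phi_{ik}\big((\cD y)_i(k)\big)+u_i(k+1).
\end{equation}
Then $y[0]=0$. With $\eta(0):=e(0)$, equations \eqref{eq:sys} and \eqref{eq:interface} give $e=y[\eta]$.

\begin{lemma}\label{lem:gain}
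For every outcome, all sequences $u,u'$, and all $S$ and $k$,
\[
\big\|(y[u](k)-y[u'](k))_S\big\|\le C_0\sum_{t=0}^k\lambda^{k-t}\big\|(u(t)-u'(t))_{S[k-t]}\big\|.
\]
\end{lemma}

\begin{proof}
Suppose first that $u$ and $u'$ differ only at time $t$, by a vector $v$. Put $\Delta=y[u]-y[u']$. Then $\Delta$ vanishes before $t$, and $\Delta(t)=v$. For $k\ge t$, \eqref{eq:D} gives
\begin{equation}\label{eq:onestep}
\|\Delta(k+1)\|\le L\max\{\|\Delta(k)\|,\|\Delta(\underline k)\|\}.
\end{equation}
Let $t'$ be the least multiple of $M$ with $t'\ge t$. By induction, $\|\Delta(k)\|\le L^{k-t}\|v\|$ for $t\le k\le t'$.

The sequence $X=\hat x+y[u]$ satisfies
\[
X(k+1)=f\big(X(k),\hat\nu(k)+K(k)y[u](\underline k),\varsigma(k)\big)+u(k+1)-\eta(k+1),
\]
and likewise for $u'$. So $\hat x+y[u]$ and $\hat x+y[u']$ form a matched pair on each block of $M$ steps from $t'$ onwards. For $k=t'+jM+l$ with $0\le l<M$, \eqref{eq:fsf} and \eqref{eq:onestep} yield
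\[
\|\Delta(k)\|\le L^l\sqrt{\overline a/\underline a}\;\lambda^{jM}L^{t'-t}\|v\|.
\]
Since $l\le M-1$ and $t'-t\le M-1$, in both ranges of $k$ we have $\|\Delta(k)\|\le C_0\lambda^{k-t}\|v\|$. Changing $u'$ into $u$ one time at a time proves the lemma for $S=[N]$.

By induction in \eqref{eq:y}, $y[u]_S(k)$ depends only on the blocks $u_j(t)$ with $t\le k$ and $j\in S[k-t]$. We may therefore replace all other blocks of $u$ by those of $u'$, and apply the case $S=[N]$.
\end{proof}

{\bf Conditioning on the Abstract Trajectory.} In this part, Assumption~\ref{as:reg} holds. Fix $T\ge1$, and let $\cG$ be the sigma-algebra generated by $\hat x(0),\dots,\hat x(T)$. It has countably many atoms, and we discard those of probability zero.

A path $\mathsf x=(\mathsf x(0),\dots,\mathsf x(T))$ determines all inputs $\hat\nu(k)$. By induction on $k$, the event $\{\hat x=\mathsf x\}$ is the intersection, over $i\in[N]$ and $k<T$, of the events
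\[
\mathcal E_{ik}=\Big\{\Pi\Big(f_i\big([\mathsf x_i(k);\hat\nu_i(k);\Pi((G\mathsf x(k))_i+\theta_i(k))],\varsigma_i(k)\big)\Big)=\mathsf x_i(k+1)\Big\}.
\]
The event $\mathcal E_{ik}$ involves only the pair $(\varsigma_i(k),\theta_i(k))$. This proves the following fact.
\begin{itemize}
\item[(P)] Given $\hat x=\mathsf x$, the pairs $(\varsigma_i(k),\theta_i(k))$ with $i\in[N]$ and $k<T$ are independent, and each has its original law conditioned on $\mathcal E_{ik}$.
\end{itemize}
For $k<T$, define
\begin{gather*}
J_i(k)=\EE[\partial f_i(\bar z_i(k),\varsigma_i(k))\,|\,\cG],\\
b_i(k+1)=\EE[\eta_i(k+1)\,|\,\cG],\qquad\xi_i(k+1)=\eta_i(k+1)-b_i(k+1).
\end{gather*}
By (P), the blocks $\xi_i(t)$, $1\le t\le T$, are independent and centered given $\cG$. Also by (P), $J_i(k)$ and $b_i(k+1)$ are unchanged if one conditions only on $\hat x(0),\dots,\hat x(k)$ and $\hat x_i(k+1)$. Given $\hat x(0),\dots,\hat x(k)$, the states $\hat x_i(k+1)$ are independent over $i$, and therefore so are the $b_i(k+1)$.

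The function
\[
\phi(t)=\int_0^t\min\big\{L_1(u^\alpha+(2\rho)^\alpha),\,2L_0\big\}\,du,\qquad t\ge0,
\]
is convex, nondecreasing and $2L_0$-Lipschitz, and
\begin{equation}\label{eq:phi}
\phi(t)\le L_1\big(t^{1+\alpha}+(2\rho)^\alpha t\big).
\end{equation}
On $\mathcal E_{ik}$, the vector $f_i(\bar z_i(k),\varsigma_i(k))$ is within $\rho$ of $\mathsf x_i(k+1)$. By Assumption~\ref{as:reg}(a), any two values of $\partial f_i(\bar z_i(k),\varsigma_i(k))$ on this event differ by at most $L_1(2\rho)^\alpha$. Each of them is thus within that distance of their mean $J_i(k)$. All Jacobians have norm at most $L_0$. Integrating along a segment gives, almost surely and for all $v$,
\begin{equation}\label{eq:taylor}
\|\Phi_{ik}(v)-J_i(k)v\|\le\phi(\|v\|).
\end{equation}

\begin{lemma}\label{lem:bias}
For all $i$ and $k<T$, one has $\EE\big[\|b_i(k+1)\|^2\,\big|\,\hat x(0),\dots,\hat x(k)\big]\le c_0^2\delta^{2+2\alpha}$.
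\end{lemma}

\begin{proof}
Condition on $\hat x(0),\dots,\hat x(k)$ and drop the indices. Let $\bar\sw=(G\hat x)_i$, let $Y$ be the argument of $\Pi$ in \eqref{eq:abs}, and let $\hat Y=\Pi(Y)$. Then
\[
\eta=Y-\hat Y-\Phi([0;0;\hat\sw-\bar\sw]).
\]
The matrix $J$ is a function of $\hat Y$ and has norm at most $L_0$. Hence \eqref{eq:taylor} gives
\begin{equation}\label{eq:split}
\|b\|\le\big\|\EE[Y-\hat Y|\hat Y]\big\|+L_0\big\|\EE[\hat\sw-\bar\sw|\hat Y]\big\|+\phi(\delta).
\end{equation}

Consider the first term. By Jensen's inequality, its second moment can only increase if we also condition on $\hat\sw$. So let $Y$ have a density $r^2$ as in Assumption~\ref{as:reg}(b). Take a cell $C$ with center $c$ and probability $P(C)>0$, and the $j$th unit vector $\mathbf e_j$. Let $A_C=\{(y,t):y\in C,\ y+t\mathbf e_j\in C\}$. Then
\[
\int_C(y_j-c_j)r(y)^2dy=\frac1h\int_{A_C}(y_j-c_j)\big(r(y)^2-r(y+t\mathbf e_j)^2\big)\,dy\,dt.
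\]
Indeed, for each $y$ the variable $t$ ranges over an interval of length $h$. The integral of $r(y+t\mathbf e_j)^2$ over this interval does not depend on $y_j$, and $y_j-c_j$ integrates to zero.

Now $|y_j-c_j|\le h/2$ and $h^{-1}\int_{A_C}(r(y)+r(y+t\mathbf e_j))^2\,dy\,dt\le4P(C)$. By the Cauchy--Schwarz inequality,
\[
\frac1{P(C)}\Big(\int_C(y_j-c_j)r(y)^2dy\Big)^2\le h\int_{A_C}\big(r(y)-r(y+t\mathbf e_j)\big)^2dy\,dt.
\]
The sum of the right-hand sides over all cells is at most $h\int_{-h}^hL_2^2|t|^{2\alpha}dt\le2L_2^2h^{2+2\alpha}$. Summing over at most $d$ coordinates gives
\begin{equation}\label{eq:bias1}
\EE\big\|\EE[Y-\hat Y|\hat Y]\big\|^2\le2L_2^2\delta^{2+2\alpha}.
\end{equation}

For the second term, put $P_w(C)=\PP\{Y\in C\,|\,\hat\sw=w\}$, and let $\hat\sw'$ be an independent copy of $\hat\sw$. Since $\EE\hat\sw=\bar\sw$,
\[
\EE\big[(\hat\sw-\bar\sw)\mathbf 1_{Y\in C}\big]=\tfrac12\EE\big[(\hat\sw-\hat\sw')(P_{\hat\sw}(C)-P_{\hat\sw'}(C))\big].
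\]
We have $\|\hat\sw-\hat\sw'\|\le\delta$. Factoring the difference of probabilities as before, we bound the squared norm of this vector by
\[
\delta^2\,\PP\{Y\in C\}\;\EE\Big(\sqrt{P_{\hat\sw}(C)}-\sqrt{P_{\hat\sw'}(C)}\Big)^2.
\]
The number $\sqrt{P_w(C)}$ is the $L^2(C)$-norm of the square root of the density. By the triangle inequality in $L^2(C)$ and Assumption~\ref{as:reg}(b), the last factors sum over the cells to at most $L_2^2\delta^{2\alpha}$. Hence
\begin{equation}\label{eq:bias2}
\EE\big\|\EE[\hat\sw-\bar\sw|\hat Y]\big\|^2\le L_2^2\delta^{2+2\alpha}.
\end{equation}

Finally, $\phi(\delta)\le2(L_0+1)L_1\delta^{1+\alpha}$ by \eqref{eq:phi}. Minkowski's inequality in \eqref{eq:split}, with \eqref{eq:bias1} and \eqref{eq:bias2}, completes the proof.
\end{proof}

Define the linear response to the centered errors by
\begin{equation}\label{eq:ell}
\ell(0)=0,\qquad\ell_i(k+1)=J_i(k)(\cD\ell)_i(k)+\xi_i(k+1),\quad k<T.
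\end{equation}

\begin{lemma}\label{lem:response}
One has $\ell(k)=\sum_{t=1}^kH(k,t)\xi(t)$, where the matrices $H(k,t)$ are $\cG$-measurable and $\|H(k,t)\|\le C_0\lambda^{k-t}$. Consequently, on each atom of $\cG$, the linear maps from $\xi=[\xi(1);\dots;\xi(T)]$ to $\ell(k)$ and to $(\cD\ell)(k)$ have norms at most $\gamma$ and $g\gamma$, respectively.
\end{lemma}

\begin{proof}
The representation follows from the linearity of \eqref{eq:ell}. Fix an atom, a time $t$ and a vector $v$. Let $u$ equal $v$ at time $t$ and vanish at other times, and let $\dot y$ be the derivative of $y[\tau u]$ at $\tau=0$. By Lemma~\ref{lem:gain}, $\|\dot y(k)\|\le C_0\lambda^{k-t}\|v\|$ for $k\ge t$. By the chain rule, $\dot y$ vanishes before $t$, equals $v$ at $t$, and then obeys
\[
\dot y_i(k+1)=\partial f_i(\bar z_i(k),\varsigma_i(k))\,(\cD\dot y)_i(k).
\]
On the atom, $(\cD\dot y)(k)$ is a function of the noises before time $k$. By (P), it is independent of $\varsigma(k)$. Thus $\EE[\dot y|\cG]$ obeys the same recursion with $J_i(k)$ in place of the Jacobian, so that $H(k,t)v=\EE[\dot y(k)|\cG]$. This proves the bound on $H(k,t)$. The last assertion follows from the Cauchy--Schwarz inequality and \eqref{eq:D}.
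\end{proof}

{\bf Concentration.} For $s>0$, write $Z\in\cS(m,s)$ if $\EE e^{\tau(Z-m)}\le e^{\tau^2s^2/2}$ for all $\tau\ge0$. Chernoff's bound then gives
\begin{equation}\label{eq:chernoff}
\PP\big\{Z>m+s\sqrt{2\log(1/p)}\big\}\le p.
\end{equation}
If the property holds conditionally, with constant $m$ and $s$, then it holds unconditionally. For finitely many $Z_j\in\cS(m_j,s_j)$, with any dependence, and weights $w_j>0$,
\begin{equation}\label{eq:holder}
\textstyle\sum_jw_jZ_j\in\cS\big(\sum_jw_jm_j,\ \sum_jw_js_j\big).
\end{equation}
This is H\"older's inequality with the exponents $\sum_lw_ls_l/(w_js_j)$.

The next lemma is the known convex concentration inequality \cite{Led97}, stated for vector-valued variables.

\begin{lemma}\label{lem:convex}
Let $X_1,\dots,X_n$ be independent random vectors, each with values in a set of diameter at most $D$. If $F$ is convex and $L_F$-Lipschitz, then $Z=F([X_1;\dots;X_n])$ belongs to $\cS(\EE Z,DL_F)$.
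\end{lemma}

\begin{proof}
Let $Z_j$ be the infimum of $F$ as the $j$th argument ranges over its set and the others stay fixed. A subgradient $v$ of $F$ at $[X_1;\dots;X_n]$ satisfies $\|v\|\le L_F$ and $0\le Z-Z_j\le D\|v_j\|$. The modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM13} states that, whenever each $Z_j$ is a function of the variables other than $X_j$,
\[
\tau\EE[Ze^{\tau Z}]-\EE e^{\tau Z}\log\EE e^{\tau Z}\le\sum_j\EE\big[e^{\tau Z}\chi(\tau(Z-Z_j))\big],
\]
where $\chi(u)=e^{-u}+u-1$. Since $\chi(u)\le u^2/2$ for $u\ge0$, the derivative of $\tau^{-1}\log\EE e^{\tau Z}$ is at most $D^2L_F^2/2$ for $\tau>0$. This function tends to $\EE Z$ as $\tau\to0$, and integration gives the claim.
\end{proof}

{\bf Rounding of Gaussian Variables.} Put $q(y)=y-\Pi(y)$. If $Y$ is normal with variance at least $\sigma^2>0$, then
\begin{equation}\label{eq:saw}
|\EE q(Y)|\le h\,\omega,\qquad\omega=e^{-2\pi^2\sigma^2/h^2}.
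\end{equation}
This is trivial if $\omega>1/2$. Otherwise use the Fourier series
$q(y)=\sum_{m\ge1}(-1)^{m+1}\frac h{\pi m}\sin(2\pi my/h)$.
It can be integrated term by term, because the periodized density is bounded. This gives $|\EE q(Y)|\le\frac h\pi\sum_m\omega^{m^2}\le2h\omega/\pi$.

The values of a unimodal density on a translate of $l\Z$ sum to at most $1/l$ plus the maximum of the density. Therefore a normal variable $Y$ of unit variance and any mean satisfies
\begin{equation}\label{eq:near}
\PP\{\operatorname{dist}(Y,l\Z)<t\}\le2t(1/l+0.4).
\end{equation}
In particular, if $h\le1$ and $\varsigma$ is standard normal, then $q(\varsigma)$ is symmetric and
\begin{equation}\label{eq:qlarge}
\PP\{|q(\varsigma)|\ge h/8\}\ge1/2.
\end{equation}

\subsection{Proofs of the Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply \eqref{eq:storage} by $\mu_i$ and sum over $i$. The supply terms add up to the quadratic form of \eqref{eq:lmi} at $y$, which is nonpositive. So $V$ is a pathwise FSF, and only this fact is used below. Part (i) is Lemma~\ref{lem:gain} with $u=\eta$ and $u'=0$. Parts (ii) and (iii) are trivial for $k=0$, so let $k\ge1$ and take $T=k$.

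\emph{Step 1: decomposition of the error.} For $1\le t\le k$, put
\[
\mathcal R_i(t)=\Phi_{i,t-1}\big((\cD\ell)_i(t-1)\big)-J_i(t-1)(\cD\ell)_i(t-1).
\]
By \eqref{eq:ell}, $\ell=y[u']$ with $u'(0)=0$ and $u'(t)=\xi(t)-\mathcal R(t)$. Recall that $e=y[\eta]$, and note that $\eta(t)-u'(t)=b(t)+\mathcal R(t)$. Define
\[
\mathcal B_t=\|b(t)_{S[k-t]}\|,\qquad
\Psi_t=\Big(\sum_{j\in S[k-t]}\phi\big(\|(\cD\ell)_j(t-1)\|\big)^2\Big)^{1/2}.
\]
Lemma~\ref{lem:gain} and \eqref{eq:taylor} give, almost surely,
\begin{equation}\label{eq:decomp}
\|(e(k)-\ell(k))_S\|\le I_k+C_0\sum_{t=1}^k\lambda^{k-t}(\mathcal B_t+\Psi_t).
\end{equation}

\emph{Step 2: second moments.} By Lemma~\ref{lem:bias},
\begin{equation}\label{eq:Bmom}
\EE[\mathcal B_t^2\,|\,\hat x(0),\dots,\hat x(t-1)]^{1/2}\le c_0\delta^{1+\alpha}\sqrt{|S[k-t]|}.
\end{equation}
Work next on an atom of $\cG$. For a fixed vector $v$, the terms $v_i(t)^T\xi_i(t)$ of $v^T\xi$ are independent and centered. Each has variance at most $\rho^2\|v_i(t)\|^2$ and absolute value at most $2\rho\|v_i(t)\|$. Expanding the powers gives
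\begin{equation}\label{eq:moments}
\EE[(v^T\xi)^2|\cG]\le\rho^2\|v\|^2,\qquad\EE[(v^T\xi)^4|\cG]\le4\rho^4\|v\|^4.
\end{equation}
By Lemma~\ref{lem:response}, $\ell(k)$ therefore has conditional mean zero and conditional covariance at most $\gamma^2\rho^2\mathbb I=c_1^2\delta^2\mathbb I$.

The block $(\cD\ell)_j(t-1)$ has at most $d$ coordinates, each of the form $v^T\xi$ with $\|v\|\le g\gamma$. By \eqref{eq:moments},
\[
\EE\big[\|(\cD\ell)_j(t-1)\|^4\,\big|\,\cG\big]\le4d^2(g\gamma\rho)^4\le\bar\rho^4,\qquad\bar\rho:=2\sqrt d\,gc_1\delta.
\]
Since $2+2\alpha\le4$ and $2\rho\le\bar\rho$, estimate \eqref{eq:phi} yields
\begin{equation}\label{eq:Psimom}
\EE[\Psi_t^2|\cG]^{1/2}\le2L_1\bar\rho^{1+\alpha}\sqrt{|S[k-t]|}.
\end{equation}
Take $S=[N]$ and apply Minkowski's inequality to \eqref{eq:decomp}. With \eqref{eq:Bmom}, \eqref{eq:Psimom} and $V(x,\hat x+\ell)\le\overline a\|e-\ell\|^2$, this proves (ii).

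\emph{Step 3: tails.} We apply Lemma~\ref{lem:convex} three times, always with $D=2\rho$.

Given $\hat x(0),\dots,\hat x(t-1)$, the blocks $b_j(t)$ are independent and have norm at most $\rho$. The variable $\mathcal B_t$ is a convex $1$-Lipschitz function of them. By \eqref{eq:Bmom},
\[
\mathcal B_t\in\cS\big(c_0\delta^{1+\alpha}\sqrt{|S[k-t]|},\ 2\rho\big).
\]
Given $\cG$, the variable $\Psi_t$ is the Euclidean norm of a vector of nonnegative convex functions of $\xi$, and so it is convex in $\xi$. By Lemma~\ref{lem:response}, it is $2L_0g\gamma$-Lipschitz. By \eqref{eq:Psimom},
\[
\Psi_t\in\cS\big(2L_1\bar\rho^{1+\alpha}\sqrt{|S[k-t]|},\ 4L_0g\gamma\rho\big).
\]
Given $\cG$, the variable $\|Q\ell_S(k)\|$ is convex and $\gamma$-Lipschitz in $\xi$. The covariance bound shows that its mean is at most $c_1\delta\|Q\|_F$. Hence
\[
\|Q\ell_S(k)\|\in\cS\big(c_1\delta\|Q\|_F,\ 2\gamma\rho\big).
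\]
Now $\|Qe_S(k)\|\le\|Q\ell_S(k)\|+\|(e(k)-\ell(k))_S\|$. By \eqref{eq:decomp} and \eqref{eq:holder},
\[
\|Qe_S(k)\|\in\cS\big(I_k+c_1\delta\|Q\|_F+c_2\Gamma_S\delta^{1+\alpha},\ c_3\delta\big),
\]
and (iii) follows from \eqref{eq:chernoff}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lure}]
This is the computation of \cite[Theorem 5.5]{LSZ19a} without the rounding terms. For a matched pair, $\varphi_i(F_ix_i(0))-\varphi_i(F_ix_i'(0))=\beta F_iy_i$ for some $\beta\in[0,\tilde b_i]$. Thus $x_i(1)-x_i'(1)=Z_iv$ with $v=[y_i;(Gy)_i;\beta F_iy_i]$. Evaluating \eqref{eq:lurelmi} at $v$ gives \eqref{eq:storage} with the additional term $-2\beta(1-\beta/\tilde b_i)(F_iy_i)^2$ on the right, which is nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The map $u\mapsto y[u]$ is now linear and nonrandom. By Lemma~\ref{lem:gain}, $y[u](k)=\sum_{t\le k}H(k,t)u(t)$ with $\|H(k,t)\|\le C_0\lambda^{k-t}$.

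Let $\mathcal F_t$ be generated by the noises and dithers before time $t$. Put $\bar\eta(t+1)=\EE[\eta(t+1)|\mathcal F_t]$ and $\bar\eta(0)=0$. With $Y_i$ denoting the argument of $\Pi$ in \eqref{eq:abs},
\[
\eta_i(t+1)=D_i\big((G\hat x(t))_i-\hat\sw_i(t)\big)+q(Y_i).
\]
The first term is centered given $\mathcal F_t$. Given also the dither, each coordinate of $Y_i$ is normal with variance at least $\sigma^2$. So \eqref{eq:saw} gives $\|\bar\eta_i(t+1)\|\le\delta\omega$, and Lemma~\ref{lem:gain} gives $\|y[\bar\eta]_i(k)\|\le C_0\Gamma\delta\omega$.

Each coordinate of $y[\eta-\bar\eta](k)$ has the form $X=\sum_{t=1}^kv(t)^T(\eta(t)-\bar\eta(t))$, with nonrandom $v(t)$ and $\sum_t\|v(t)\|^2\le\gamma^2$. Given $\mathcal F_{t-1}$, the blocks $\eta_i(t)$ are independent and have norm at most $\rho$. Hoeffding's lemma, applied to one time after another, gives $\EE e^{\tau X}\le e^{\tau^2\gamma^2\rho^2/2}$ for all real $\tau$. Hence
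\[
\PP\big\{|X|>c_1\delta\sqrt{2\log(2dNT/p)}\big\}\le p/(dNT).
\]
A union bound over at most $dNT$ coordinates and times proves the first assertion. If the states are dithered too, then $\bar\eta=0$ and $\|\eta_i(t)\|\le(L_0+1)\delta\le2\rho$, and the same argument proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Consider two policies that use the same fixed inputs except at time $1$. At that time, both choose $\nu_i'\equiv\hat x_i(1)\pmod\pi$ in every leaf. The first takes $\nu_i''=0$ and the second takes $\nu_i''=\pi$. The abstract drift of each leaf at time $1$ is zero under both policies, so they produce the same abstract trajectory. The two concrete values of $x_N(3)$ differ by
\[
\Delta=\frac1{4\sqrt n}\sum_{i\le n}\big|\sin(x_i(1)-\hat x_i(1))\big|^{1+\alpha}.
\]
The states $x_i(1)$ are independent normal variables of unit variance. Apply \eqref{eq:near} with $l=\pi$ and $t=1/(4m)$ to each residue. With probability at least $1/2$, the state $x_i(1)$ is at distance at least $1/(4m)$ from all residues modulo $\pi$, and then $|\sin(x_i(1)-\hat x_i(1))|\ge1/(2\pi m)$.

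By Hoeffding's inequality, this happens for at least $n/4$ leaves with probability at least $1-e^{-n/8}$. On that event, $\Delta\ge\frac{\sqrt n}{16}(2\pi m)^{-1-\alpha}$, and under at least one of the two policies $|e_N(3)|\ge\Delta/2$. The probabilities in the statement for the two policies therefore sum to at least $1-e^{-n/8}$.

(b) Let $\varsigma$ be standard normal. The $h$-periodic function $e^{-\mathrm iq}$ has Fourier coefficients $\beta_m$ with $|\beta_m|\le1$ and $\beta_0=\sin(h/2)/(h/2)$. Therefore
\[
\EE e^{\mathrm i\Pi(\varsigma)}=\EE\big[e^{\mathrm i\varsigma}e^{-\mathrm iq(\varsigma)}\big]=\sum_{m\in\Z}\beta_me^{-(1+2\pi m/h)^2/2}=e^{-1/2}\Big(1-\frac{h^2}{24}\Big)+O(h^4).
\]
For a leaf, $x_i(1)=\varsigma_i(0)$ and $\hat x_i(1)=\Pi(\varsigma_i(0))$. Using \eqref{eq:saw} for the rounding at time $2$, we obtain
\[
\EE x_i(2)-\EE\hat x_i(2)=\tfrac12\big(\EE\cos\varsigma-\EE\cos\Pi(\varsigma)\big)+O(h^4)=\frac{e^{-1/2}}{48}h^2+O(h^4).
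\]
Within each of the two networks, the leaves are independent and have bounded variances. The two roundings in the hub contribute at most $3h/2$. Hence both
\[
x_N(3)-\tfrac{\sqrt n}2\,\EE x_1(2)\qquad\text{and}\qquad\hat x_N(3)-\tfrac{\sqrt n}2\,\EE\hat x_1(2)
\]
have bounded second moments. These statements involve only the two marginal laws. Subtracting and dividing by $\sqrt n\,h^2$ proves the claim for every coupling.

(c) For $k\ge2$ and $i\le n$, we have $e_i(k-1)=q(\varsigma_i(k-2))$. So $e_N(k)$ is within $3h/2$ of $Y_k=\frac1{2\sqrt n}\sum_{i\le n}q(\varsigma_i(k-2))$. The variables $q(\varsigma_i(k-2))$ are independent over $i$ and $k$, identically distributed and centered. Their variance is at least $h^2/128$ by \eqref{eq:qlarge}. The central limit theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Since $a_i(k)\hat x_i(k)\in h\Z$, the error obeys
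\[
e_i(k+1)=a_i(k)e_i(k)+q(\varsigma_i(k)).
\]
The last term is symmetric, bounded by $h/2$, and independent of $a_i(k)$ and of the past. As $\EE a_i(k)^2=4\vartheta$, the first inequality follows.

Let $j=\lfloor\log N/\log(1/\vartheta)\rfloor$. The event $a_i(1)=\dots=a_i(j)=2$ has probability $\vartheta^j\ge1/N$. Given this event, $e_i(j+1)$ is the sum of $2^jq(\varsigma_i(0))$ and an independent symmetric variable. By \eqref{eq:qlarge}, it then has absolute value at least $2^jh/8$ with probability at least $1/4$. The subsystems are independent, so this happens for at least one of them with probability at least $1-(1-\frac1{4N})^N\ge1-e^{-1/4}$. It remains to note that $2^j\ge\frac12N^{\log2/\log(1/\vartheta)}$.
\end{proof}

\end{document}
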